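# Optimal Approximation Guarantees for the Combinatorial Improving Bandits Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the combinatorial improving bandits problem, a learner plays a feasible set of base arms in each round, and the reward of each base arm is an unknown nondecreasing concave function of how often it has been played. Linear regret is known to be unavoidable, but the best competitive ratio has been determined only when the feasible sets are single arms. In this work, we determine it for noiseless additive rewards. For every family of sets on $k$ base arms and every horizon $T$, we achieve ratio $O(\sqrt k+k/T)$, matching the lower bound for single arms. We then study the effect of stronger concavity, measured by an envelope exponent $\beta$, and of the number $\rho$ of feasible sets needed to cover all base arms. On every matroid, the optimal ratio is $\Theta(\rho^{\beta/(1+\beta)})$. General families are polynomially harder. In particular, for $\beta\le 1/3$, randomization cannot improve the exponent in the deterministic guarantee $O(\rho^\beta)$.

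## 1 Introduction

Options that improve with use are often used together. A cluster trains many model configurations at once. A firm assigns workers to tasks, and each pairing improves with practice. The *improving multi-armed bandits* (IMAB) model [HKR16, PNGK23] describes the case of one option per round. Song, Yoon, Wang, Chen and Ok [SYW+26] extended it to sets of options, under the name *combinatorial rising bandits*. They bound the regret on benign instances and show that it is linear in the worst case. This leaves open what fraction of the optimal reward can be guaranteed on every instance.

For single arms, recent work has answered this question. The optimal ratio for long horizons is $\Theta(\sqrt k)$ [BR25, Li26]. Blum, Garicano, Ravichandran and Sharma [BGRS26] showed that it drops to $\Theta(k^{\beta/(1+\beta)})$ when each reward curve lies above a power law with exponent $\beta$. Their idea is that this envelope limits how long a good arm can look unpromising. It therefore determines how many randomly chosen arms can be tested within the horizon.

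These results do not transfer directly to sets. Treating each feasible set as an arm gives a ratio that can be exponential in $k$, and exploring the base arms evenly gives only $O(k)$. The difficulty is that the value of the best set may be spread over many base arms, in unknown proportions, while each set we try contains few of them.

In this work, we first apply the envelope idea to each base arm of the best set separately. We sample sets so that every such arm of significant value either appears often or improves quickly enough to be noticed alone. This recovers the optimal $\sqrt k$ ratio.

Next, we ask whether larger feasible sets allow better ratios. For matroids they help exactly as much as one would expect. For general families they do not, and we show this by nesting the truncated power curves of [BGRS26] at several scales.

### 1.1 Our Contributions

1. We give an algorithm with ratio $O(\sqrt k+k/T)$ for every family and horizon (Section 3). This is optimal in $k$ and $T$. The algorithm needs no information about the rewards, and it accesses the family only through linear optimization. For $T\ge k$, it also achieves $O(k^{\beta/(1+\beta^2)})$ without knowing $\beta$.
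2. We show that the optimal ratio on each matroid is $\Theta(\rho^{\beta/(1+\beta)})$, with absolute constants (Section 4.1). The rank-one case is the bound of [BGRS26].
3. We prove stronger lower bounds for general families (Section 4.2). For $\beta\le1/3$, the optimal exponent of $\rho$ is exactly $\beta$. For $\beta=1$, it is at least $2/3$. For every $\beta<1$, the single-arm ratio $k^{\beta/(1+\beta)}$ is unattainable.

We do not determine the exact exponent of $k$ for $\beta<1$, or of $\rho$ for $\beta>1/3$, on general families.

**Related Work.** The best previous competitive ratios are due to Li [Li26], who obtains $\Theta(k^{\beta/(1+\beta)}+k/T)$ for single arms with no prior knowledge. We use Li's random-marginal rule as a subroutine. We know of no earlier competitive analysis of online algorithms for the combinatorial problem. Appendix A gives further background and the sources of our techniques.

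## 2 Preliminaries

We study the noiseless, additive case of the model in [SYW+26].

**Definition 2.1.** An instance has a known horizon $T$ and a known family $\mathcal S\subseteq 2^{[k]}$ of feasible sets, whose union is $[k]$. Each base arm $e$ has an unknown nondecreasing function $f_e$ on $\{0,\dots,T\}$, with $f_e(0)=0$ and nonincreasing increments. These functions are fixed before play begins. In each round, the learner chooses $S\in\mathcal S$ and pulls every $e\in S$. On the $t$-th pull of $e$, it observes and earns $f_e(t)$.

Let $\mathrm{ALG}$ be the learner's total reward and $\mathrm{OPT}$ the largest total reward of any sequence of feasible sets. An algorithm has *competitive ratio* $c$ on a class of instances if $\mathrm{OPT}\le c\,\mathbb E[\mathrm{ALG}]$ on each of them.

**Definition 2.2** (Lower envelope [BGRS26]). For $\beta\in(0,1]$, an instance satisfies $\mathrm{LE}(\beta)$ if $f_e(t)\ge f_e(T)(t/T)^\beta$ for all $e$ and $t$.

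By concavity, every instance satisfies $\mathrm{LE}(1)$. Write $b_e=f_e(T)$ and $b(S)=\sum_{e\in S}b_e$. Let $S^\star$ maximize $b$ over $\mathcal S$, and let $m=b(S^\star)$. We assume $m>0$.

**Fact 2.3.** We have $Tm/2\le \mathrm{OPT}\le Tm$. Playing $S$ for at least $T/2$ rounds earns at least $Tb(S)/8$, whatever was played before.

*Proof.* No round pays more than $m$, and the $j$-th play of $S$ pays at least $b(S)j/T$. ∎

**Definition 2.4.** The *cover number* $\rho$ is the least number of feasible sets whose union is $[k]$.

**Fact 2.5.** If $T\ge2\rho$, a deterministic algorithm has ratio $32\rho^\beta$ under $\mathrm{LE}(\beta)$.

*Proof.* Play each set of a smallest cover $t_0=\lfloor T/(2\rho)\rfloor\ge T/(4\rho)$ times. Then commit to a feasible set $S$ maximizing $\sum_{e\in S}f_e(t_0)$. It has $b(S)\ge m(4\rho)^{-\beta}$, and Fact 2.3 applies. ∎

## 3 Using the Envelope on Each Base Arm

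In Section 3.1, we describe our sampling distribution and algorithm. In Section 3.2, we state the guarantee and explain why it holds.

### 3.1 Algorithm

We sample from a distribution under which no feasible set contains many rarely sampled arms.

**Lemma 3.1.** There is a distribution $\mathcal D$ on $\mathcal S$ whose marginals $x_e=\mathbb P_{S\sim\mathcal D}[e\in S]$ satisfy
$$\sum_{e\in S}\frac1{x_e}\le 2k\qquad\text{for all }S\in\mathcal S.$$
It can be computed with $O(k\log (k+1))$ maximizations of nonnegative linear functions over $\mathcal S$.

For a set $S$, write $g_S(t)=\sum_{e\in S}f_e(t)$. After playing $S$ for $t$ rounds, the learner can compute $g_S(1),\dots,g_S(t)$ from its records, even if some arms of $S$ were also pulled through other sets.

**Algorithm 1.** If $T<18$, draw one set from $\mathcal D$ and play it throughout. Otherwise, let $n=\lfloor T/18\rfloor$.

1. **Sample.** Independently draw $S_1,\dots,S_{8n}$ from $\mathcal D$, and $u_1,\dots,u_{8n}$ uniformly from $(0,1]$. Play each $S_i$ once and set $t_i=1$. Let $N_e$ count the sampled sets containing $e$. Let $\hat S_1\in\mathcal S$ maximize $\sum_{e\in S}f_e(N_e)$.
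2. **Test.** For $n$ rounds, select the index $i$ with the largest *priority* $\big(g_{S_i}(t_i)-g_{S_i}(t_i-1)\big)/u_i$, breaking ties by smallest $u_i$. Play $S_i$ and increment $t_i$. At the end, let $\hat S_2$ be a set $S_i$ maximizing $g_{S_i}(t_i)$.
3. **Commit.** Choose $\hat S_1$ or $\hat S_2$ by a fair coin, and play it for the remaining rounds.

Stage 2 is the random-marginal rule of [Li26], run on sampled sets. It plays the role of the keep-test in [BGRS26]: a set is kept while its last increment exceeds $u_i$ times a common threshold.

### 3.2 Optimal Competitive Ratio

**Theorem 3.2.** For every family $\mathcal S$, Algorithm 1 has competitive ratio

1. $O(\sqrt k+k/T)$ on all instances, for every $T$;
2. $O(k^{\beta/(1+\beta^2)})$ on instances satisfying $\mathrm{LE}(\beta)$, for every $\beta\in(0,1]$ and $T\ge k$.

The implied constants are absolute.

*Proof Sketch.* Take $\beta=1$ and $T\ge k$, and consider a target $\epsilon$ of order $m/\sqrt k$. By Lemma 3.1, the arms of $S^\star$ with $b_e\ge m/(4kx_e)$ carry at least half its value. If such an arm has $x_e\gtrsim 1/\sqrt k$, then Stage 1 already trains it to a $1/\sqrt k$ fraction of its final value.

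Otherwise, $b_e$ is much larger than $\epsilon$. By the envelope, any set containing $e$ then reaches the target within about $\theta_e=T\epsilon/b_e$ plays. Stage 2 selects such a set with probability of order $Tx_e/\theta_e\gtrsim1/\sqrt k$, unless it is likely to reach the target anyway. These contributions add over $e$. Appendix B contains the full proof. ∎

When the feasible sets are singletons, every algorithm has ratio at least $\frac14(\sqrt k+k/T)$ [BR25, Li26]. Part 1 is therefore optimal.

Our analysis differs from the single-arm analyses in one main respect. Those follow the optimal arm until it is sampled. Here $S^\star$ may have almost no chance of being sampled, so we must count the partial progress made by every set that meets it (Lemma B.1).

## 4 Achieving Guarantees in Terms of the Cover Number

Theorem 3.2 gives no credit for the ability to pull many arms at once. In this section, we study how much that ability is worth.

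**Motivating Example.** Suppose $p$ machines train $k$ configurations, so that any $p$ arms are feasible and $\rho=\lceil k/p\rceil$. Each machine is responsible for about $\rho$ arms. This suggests that the single-arm bound should hold with $\rho$ in place of $k$. We show that it does for all matroids, but not for all families.

### 4.1 Matroids

**Theorem 4.1.** Let $\mathcal S$ be the independent sets of a matroid with cover number $\rho$. For $T\ge2\rho$ and known $\beta$, the optimal competitive ratio under $\mathrm{LE}(\beta)$ is $\Theta(\rho^{\beta/(1+\beta)})$, with absolute constants.

*Proof Sketch.* We sample arms at a rate of order $\rho^{-\beta/(1+\beta)}$, pack them into about $\rho^{1/(1+\beta)}$ independent sets, and train these sets equally. We then commit to the greedy independent set. An arm of $S^\star$ is either likely to be selected when sampled, or likely to be spanned by arms that look at least as good. In the second case, the envelope bounds the value of those arms from below. The lower bound hides good arms in a densest subset of the matroid. See Appendix C. ∎

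### 4.2 Lower Bounds for General Families

**Theorem 4.2.** Fix $\beta\in(0,1]$ and $\eta>0$. For each bound below, there are families with arbitrarily large $\rho$ on which, for all $T\ge\rho$, every randomized algorithm has at least the stated ratio under $\mathrm{LE}(\beta)$:

1. $\rho^{\beta-\eta}$, provided that $\beta\le1/3$;
2. $\rho^{\frac{\beta(1+\beta)}{1+\beta+\beta^2}-\eta}$ and $k^{\frac{\beta(1+\beta)}{1+\beta+2\beta^2}-\eta}$.

*Proof Sketch.* All arms follow $(t/T)^\beta$ and flatten at one of several times. Each slot of the construction has one arm that never flattens, and these arms are located by a sequence of codewords. At each time scale, the corresponding code is too large to be identified from the available observations. It is also too small to let one feasible set contain many of the arms that are still improving. The learner must therefore test those arms a few at a time, which limits its observations at the next scale. See Appendix D. ∎

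Part 1 matches the exponent in Fact 2.5. The exponent of $k$ in Part 2 exceeds $\beta/(1+\beta)$ whenever $\beta<1$. For example, at $\beta=1/2$ the optimal exponent is $1/3$ for single arms, and lies in $[3/8,\,2/5]$ for general families.

The construction in [BGRS26] needs only one flattening time, because its learner rarely sees the good arm keep improving. Our learner sees many good arms improve past the first flattening time, and the later times keep them hidden.

## 5 Conclusion

For noiseless additive rewards, arbitrary feasibility constraints leave the worst-case ratio of improving bandits at $\Theta(\sqrt k+k/T)$. They do change the benefit of stronger concavity. Matroids retain all of it, and general families retain only part.

Several questions remain. The exponent of $k$ for $\beta<1$ lies between the bounds of Theorems 4.2 and 3.2, and the exponent of $\rho$ for $\beta=1$ lies in $[2/3,1]$. It would also be useful to treat noisy observations and non-additive rewards.

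## A Additional Related Work

*Improving (Rising) Bandits.* The deterministic ratio for single arms is $\Theta(k)$ on long horizons [PNGK23]. Blum and Ravichandran [BR25] introduced the randomized round robin and the $\Omega(\sqrt k)$ lower bound. Li [Li26] removed their logarithmic loss for unknown reward scale. Another line of work bounds regret in terms of the total growth of the curves, for single arms [MTPR22], arms linked by a graph [GMG+26], and sets [SYW+26]. These bounds allow noise, but can be linear in $T$.

*Techniques.* Lemma 3.1 is an approximate form of the optimality condition for proportional fairness [Kel97], and a diagonal analogue of the Kiefer–Wolfowitz theorem [KW60]. In Lemma B.1, the idea of charging the pulls spent on poor candidates to their total increase is from [Li26]. Our matroid algorithm extends Li's probe-and-commit algorithm, and its packing step is a contention resolution scheme from [CVZ14]. Lemma D.2 is a soft-covering argument in the style of [Wyn75, Cuf16].

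## B Full Proofs for the Optimal Competitive Ratio

We first construct $\mathcal D$, then analyze Stage 2, and finally sum over the arms of $S^\star$.

*Proof of Lemma 3.1.* Start from the uniform distribution on $k$ feasible sets, the $e$-th of which contains $e$. Then $\prod_e x_e\ge k^{-k}$. While some $S$ has $\sum_{e\in S}1/x_e>2k$, mix in $S$ with weight $1/(2k+1)$. This multiplies $\prod_ex_e$ by
$$\Big(1+\frac1{2k}\Big)^{-k}\prod_{e\in S}\Big(1+\frac1{2kx_e}\Big)\ge 2\exp(-1/2)>1.2 .$$
The product never exceeds $1$, so there are at most $6k\ln k$ updates. ∎

The next lemma values each sampled set by how quickly it reaches a target.

**Lemma B.1** (Value of testing). Let $T\ge18$ and $\epsilon>0$. Let $\theta(S)$ be the least $t$ with $g_S(t)\ge2\epsilon$, or $\infty$ if there is none. Then
$$\mathbb E[b(\hat S_2)]\ge\min\left\{\frac\epsilon8,\ \frac n{16}\,\mathbb E_{S\sim\mathcal D}\left[\frac{b(S)}{\theta(S)}\,\mathbf 1\{\theta(S)\le n/2+1\}\right]\right\}.$$

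*Proof.* Write $g_i=g_{S_i}$, and let $W=\max_ig_i(t_i)$ at the end of Stage 2. Since $b(\hat S_2)\ge W$, we are done if $\mathbb P[W\ge\epsilon]\ge1/8$. Assume otherwise, and fix an index $i$.

*The other indices.* Let $W_{-i}$ be the final maximum when Stage 2 is run for $n$ rounds without index $i$. In the actual run, the selections of indices other than $i$ form a prefix of this run. The two runs coincide if $i$ is never selected. At most $n$ of the $8n$ indices are selected, so by symmetry $i$ is selected with probability at most $1/8$. Hence $\mathbb P[W_{-i}\ge\epsilon]\le1/4$.

Let $K$ count the pairs $(j,t)$, with $j\ne i$ and $t\ge1$, such that
$$g_j(t)<\epsilon\quad\text{and}\quad g_j(t)-g_j(t-1)\ge64\epsilon u_j .$$
For each $j$, the increments at times with $g_j(t)<\epsilon$ sum to less than $\epsilon$. So each $j$ contributes at most $1/64$ to $\mathbb E[K]$, and $\mathbb E[K]\le n/8$. By Markov's inequality, the event
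$$E_i=\{W_{-i}<\epsilon,\ K\le n/2\}$$
has probability at least $1/2$. It is independent of $(S_i,u_i)$.

*Index $i$.* Write $\theta=\theta(S_i)$, and let $F_i=\{\theta\le n/2+1,\ u_i\le1/(64\theta)\}$. On $F_i$, whenever $t\ge1$ and $g_i(t)<\epsilon$, concavity gives
$$g_i(t)-g_i(t-1)\ge\frac{g_i(\theta)-g_i(t)}{\theta-t}\ge\frac\epsilon\theta .$$
Thus $i$ has priority at least $64\epsilon$ while its value is below $\epsilon$.

On $E_i\cap F_i$, every other index stays below $\epsilon$. Suppose that $i$ does too. Then $i$ is selected at most $\theta-2\le n/2-1$ times. Every other selection has priority at least $64\epsilon$, and so uses a distinct pair counted by $K$. This accounts for fewer than $n$ rounds, a contradiction.

Therefore $i$ is the unique maximizer on $E_i\cap F_i$. These events are disjoint for different $i$, so
$$\mathbb E[b(\hat S_2)]\ge\sum_{i=1}^{8n}\tfrac12\,\mathbb E[b(S_i)\mathbf 1_{F_i}].$$
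Integrating over $u_i$ gives the claim. ∎

*Proof of Theorem 3.2.* For Part 1, set $\beta=1$ and $R=\max\{\sqrt k,k/T\}$. For Part 2, set $R=k^{\beta/(1+\beta^2)}$. In both cases,
$$R\ge1,\qquad R^{\beta+1/\beta}\ge k,\qquad RT\ge k. \tag{1}$$
Let $\kappa_e=2kx_e$. Lemma 3.1 gives $\kappa_e\ge1$ and $\sum_{e\in S^\star}1/\kappa_e\le1$.

If $T<18$, the algorithm earns at least $\frac T2\sum_ex_eb_e\ge Tm/(4k)$ in expectation, and $4k\le72R$. So assume $T\ge18$. Then $n\ge T/36$, and Stage 3 lasts at least $T/2$ rounds.

The arms of $S^\star$ with $b_e<m/(2\kappa_e)$ have total value at most $m/2$. Split the remaining arms of $S^\star$ into $H_1$, where $\kappa_e>R^\beta$, and $H_2$, where $\kappa_e\le R^\beta$. Then $b(H_1)+b(H_2)\ge m/2$.

*Frequently sampled arms.* Let $e\in H_1$. By (1), $x_e\ge R^{-1/\beta}/2$, so $x_e^\beta\ge1/(2R)$. The count $N_e$ is binomial with mean $\mu\ge2Tx_e/9$. Hölder's inequality gives
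$$\mathbb E[N_e^\beta]\ge\frac{\mu^{2-\beta}}{(\mathbb E[N_e^2])^{1-\beta}}\ge\mu^\beta(1+1/\mu)^{\beta-1}\ge\frac{\mu^\beta}{10}.$$
The last step holds because either $\beta=1$, or $T\ge k$ and hence $\mu\ge1/9$. By $\mathrm{LE}(\beta)$, we get $\mathbb E[f_e(N_e)]\ge b_ex_e^\beta/45\ge b_e/(90R)$. Since $b(\hat S_1)\ge\sum_{e\in S^\star}f_e(N_e)$,
$$\mathbb E[b(\hat S_1)]\ge \frac{b(H_1)}{90R}. \tag{2}$$

*Rarely sampled arms.* Set $\epsilon=m/(288R)$. For $e\in H_2$, we have $b_e/(2\epsilon)\ge72R/\kappa_e\ge72$. Define
$$\theta_e=\big\lceil T(2\epsilon/b_e)^{1/\beta}\big\rceil\le T/72+1\le n/2+1 .$$
By $\mathrm{LE}(\beta)$, $f_e(\theta_e)\ge2\epsilon$. So $\theta(S)\le\theta_e$ whenever $e\in S$, and the expectation in Lemma B.1 is at least $\sum_{e\in H_2}x_eb_e/\theta_e$.

Moreover, $\theta_e\le2\max\{1,T(\kappa_e/R)^{1/\beta}\}$. Using $1\le\kappa_e\le R^\beta$ and (1),
$$\frac{Tx_e}{\theta_e}\ge\frac{\kappa_e}{4k}\min\big\{T,(R/\kappa_e)^{1/\beta}\big\}\ge\frac{\min\{T,R^{1/\beta+\beta-1}\}}{4k}\ge\frac1{4R}.$$
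As $n/16\ge T/576$, Lemma B.1 yields
$$\mathbb E[b(\hat S_2)]\ge \frac{b(H_2)}{2304R}. \tag{3}$$

Combining (2), (3) and Fact 2.3,
$$\mathbb E[\mathrm{ALG}]\ge\frac T{16}\,\mathbb E\big[b(\hat S_1)+b(\hat S_2)\big]\ge\frac{Tm}{73728R}\ge\frac{\mathrm{OPT}}{73728R}.\qquad∎$$

## C Full Proofs for Matroids

Let $M$ be the matroid, and let $\gamma=\beta/(1+\beta)$. We use two standard results [Sch03, Chapter 42].

- The unions of $N$ independent sets of $M$ are the independent sets of a matroid $M^N$.
- Edmonds' covering theorem states that $\rho=\lceil\max_{A\neq\emptyset}|A|/\mathrm{rk}(A)\rceil$.

Both halves of Theorem 4.1 rely on the following observation.

**Lemma C.1.** Suppose that $|B|\le d\cdot\mathrm{rk}(B)$ for all sets $B$ in a matroid. Let $X$ contain each element of a set $A$ independently with probability $1/(4d)$. Then $\sum_{e\in A}\mathbb P[e\in\mathrm{span}(X-e)]\le|A|/4$.

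*Proof.* The sum is at most $\mathbb E|\mathrm{span}(X)|\le d\,\mathbb E|X|=|A|/4$. ∎

### C.1 Upper Bound

Let $N=\lceil\rho^{1/(1+\beta)}\rceil\le\rho$. Let $X$ contain each arm independently with probability $p=N/(4\rho)$.

Any set splits into $\rho$ independent parts, and the $N$ largest contain at least an $N/\rho$ fraction of it. So Lemma C.1 applies to $M^N$ with $d=\rho/N$. Among the arms not yet placed, some arm is therefore spanned by the sampled others with probability at most $1/4$. Place it last and repeat. In the resulting order, each arm is spanned in $M^N$ by the earlier members of $X$ with probability at most $1/4$.

Let $U(X)$ consist of the members of $X$ not spanned in $M^N$ by earlier members. It is independent in $M^N$, and
$$U(X)\subseteq U(X-e)\cup\{e\}. \tag{4}$$

The algorithm splits $U(X)$ into $N$ independent sets and plays each for $t_0=\lfloor T/(2N)\rfloor\ge T/(4N)$ rounds. Write $a_e=f_e(t_0)$, so that $a_e\ge b_e/(8\rho^\gamma)$ by $\mathrm{LE}(\beta)$. The algorithm then runs the greedy algorithm of $M$ on $U(X)$, in decreasing order of $a_e$ with ties broken by index. It commits to the result $G$.

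For $e\in S^\star$, let $B_e$ be the event that $e$ is spanned in $M$ by the members of $U(X-e)$ preceding it in the greedy order. This event is independent of whether $e\in X$. Let $H=\{e\in S^\star:\mathbb P[B_e]\le1/2\}$.

If $e\in H$, then with probability at least $p(1-\frac14-\frac12)$, we have $e\in U(X)$ and $B_e$ fails. By (4), this implies $e\in G$. Hence
$$\mathbb E[b(G)]\ge \frac{b(H)}{16\rho^\gamma}.$$

Next, let $J$ consist of the arms $e\in S^\star\setminus H$ for which $e\notin X$ and $B_e$ holds. Each arm of $S^\star\setminus H$ lies in $J$ with probability at least $3/8$. For every $y$, the independent set $\{e\in J:a_e\ge y\}$ lies in the span of $\{e\in G:a_e\ge y\}$, and so is no larger. Integrating over $y$ gives $\sum_{e\in G}a_e\ge\sum_{e\in J}a_e$. Hence
$$\mathbb E[b(G)]\ge\frac{3\,b(S^\star\setminus H)}{64\rho^\gamma}.$$

One of the two bounds is at least $3m/(128\rho^\gamma)$. By Fact 2.3, the ratio is at most $342\rho^\gamma$. ∎

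### C.2 Lower Bound

Let $A$ maximize $d=|A|/\mathrm{rk}(A)$, and let $r=\mathrm{rk}(A)$. Then $d\ge\rho/2$. Arms outside $A$ pay zero. Each arm of $A$ is independently *good* with probability $1/(4d)$. Good arms have curve $(t/T)^\beta$. The other arms of $A$ have curve $(\min\{t,s\}/T)^\beta$, where $s=\lceil T\rho^{-1/(1+\beta)}\rceil$. All these curves are concave and satisfy $\mathrm{LE}(\beta)$.

The good arms not spanned by other good arms form an independent set. By Lemma C.1, its expected size is at least $3|A|/(16d)=3r/16$. So $\mathbb E[\mathrm{OPT}]\ge3rT/32$.

Any algorithm pulls at most $rT/s$ arms of $A$ more than $s$ times. Just before its $(s+1)$-st pull, an arm is good with conditional probability $1/(4d)$. The expected number of good arms pulled more than $s$ times is thus at most $rT/(4ds)\le r\rho^{-\gamma}/2$. Each pays at most $1$ per round, and all other arms together pay at most $r(s/T)^\beta\le2r\rho^{-\gamma}$ per round. So $\mathbb E[\mathrm{ALG}]\le\frac52rT\rho^{-\gamma}$, and the ratio is at least $\frac3{80}\rho^\gamma$. ∎

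## D Full Proof of the Lower Bound for General Families

We prove a more general statement and derive Theorem 4.2 at the end.

**Theorem D.1.** Fix $\beta\in(0,1]$, $\delta,\ell>0$, $L\ge2$, and $0=v_0<v_1<\dots<v_L=1$ such that
$$v_j+\sum_{i=1}^{j-2}v_i\le\ell+\frac{v_{j-1}}\beta\qquad(1\le j\le L). \tag{5}$$
For all large $R$, there is a family with $\rho=\Theta(R^{1/\beta+\ell+\delta})$ and $k=\Theta(\rho R^{v_{L-1}+\delta})$ on which every algorithm has ratio $\Omega(R)$ under $\mathrm{LE}(\beta)$, for all $T\ge R^{1/\beta}$.

We define a null distribution and a planted distribution on instances. Planted instances have a large optimum. We show that the learner earns little on null instances (Lemma D.4) and can barely distinguish the two distributions (Lemma D.5).

Implied constants depend on the fixed parameters. We use the Chernoff bound in the following form: if $Y$ is a sum of independent $[0,1]$-valued variables and $t\ge6\,\mathbb E Y$, then $\mathbb P[Y\ge t]\le2^{-t}$.

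**Parameters.** Let $q_j=\lceil R^{v_j}\rceil$ for $0\le j<L$, and
$$q_L=\left\lceil\frac{R^{1/\beta+\ell+\delta}}{q_1\cdots q_{L-1}}\right\rceil,\qquad r=\lceil R^\delta\rceil q_{L-1},\qquad \pi_j=q_jq_{j+1}\cdots q_L,\qquad\pi_{L+1}=1 .$$
The case $j=L$ of (5) gives $\sum_{i<L}v_i\le\ell+1/\beta$. So $q_L=\Omega(R^\delta)$ and $\pi_1=\Theta(R^{1/\beta+\ell+\delta})$. Set $h_j=r/q_j$ for $j<L$, and $h_L=h_{L-1}$. Then $h_0\ge\dots\ge h_L\ge R^\delta$.

**Hard family.** The base arms are the tuples $(i,y_1,\dots,y_L)$ with *slot* $i\in[r]$ and $y_j\in[q_j]$. For words $c_j\in[q_j]^r$, let
$$S(c_1,\dots,c_L)=\{(i,c_1(i),\dots,c_L(i)):i\in[r]\}.$$
Lemma D.2 will supply multisets $\mathcal C_j$ of $\lceil\exp(3h_j)\rceil$ words. The set $S(c_1,\dots,c_L)$ is feasible if each $c_j$ is constant or lies in $\mathcal C_j$. Subsets of feasible sets are also feasible. We have $k=r\pi_1$, and the constant words give a smallest cover, so $\rho=\pi_1$.

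**Rewards.** A *level-$j$ cell* is a tuple $z=(i,y_{j+1},\dots,y_L)$, where $1\le j\le L$. Each such cell has a *key* $\sigma(z)\in[q_j]$. An arm *matches at level $j$* if $y_j=\sigma(i,y_{j+1},\dots,y_L)$. Its *grade* is the largest $g\in\{0,\dots,L\}$ such that it matches at levels $1,\dots,g$. An arm of grade $g$ has curve
$$(\min\{t,s_g\}/T)^\beta,\qquad s_g=\lceil TR^{(v_g-1)/\beta}\rceil .$$
These curves are concave and satisfy $\mathrm{LE}(\beta)$. For large $R$, we have $s_0<\dots<s_L=T$ and $(s_g/T)^\beta\le2R^{v_g-1}$.

Each slot has exactly one arm of grade $L$. These arms form the set $S(w)$, where $w=(w_1,\dots,w_L)$ is defined for $j=L,\dots,1$ by
$$z_{ij}=(i,w_{j+1}(i),\dots,w_L(i)),\qquad w_j(i)=\sigma(z_{ij}).$$

Under the *null distribution* $P_0$, all keys are independent and uniform, so $w$ is uniform. Under the *planted distribution* $P_1$, we draw each $w_j$ independently and uniformly from $\mathcal C_j$, and then draw the keys from $P_0$ conditioned on $w$. In this case $S(w)$ is feasible, so $\mathrm{OPT}\ge rT/2$.

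**Choosing the codes.** A *box* is an event $A=\{\sigma(z)\in A_z\text{ for all }z\}$, where each $A_z$ is a nonempty set of possible keys. Define
$$\nu_j=\prod_{i=1}^r\frac{|A_{z_{ij}}|}{q_j},$$
which depends only on $A$ and $w_{>j}=(w_{j+1},\dots,w_L)$. We say that $w$ is *hidden in $A$* if $\nu_j\ge\exp(-h_j)$ for every $j$.

**Lemma D.2** (Planting). The multisets $\mathcal C_j$ can be chosen so that every box $A$ satisfies
$$P_1(A)\ge P_0(A)\big(P_0[w\text{ is hidden in }A\mid A]-L/R\big).$$

*Proof.* Conditioning on $w$ fixes the keys of the cells $z_{ij}$ and leaves the others independent and uniform. Thus
$$\frac{P_0(A\mid w)}{P_0(A)}=\prod_{j=1}^L\frac{\mathbf 1\{w_j(i)\in A_{z_{ij}}\text{ for all }i\}}{\nu_j}.$$
Let $F_j$ be the $j$-th factor times $\mathbf 1\{\nu_j\ge\exp(-h_j)\}$. Then $0\le F_j\le\exp(h_j)$, and its average over uniform $w_j$ is at most $1$.

Define $G_0=1$ and $G_j(w_{>j})=\mathbb E_{w_j}[F_jG_{j-1}]\in[0,1]$, with $w_j$ uniform. By Bayes' rule, $G_L=P_0[w\text{ is hidden in }A\mid A]$. Define $\hat G_j$ by the same recursion, with $w_j$ drawn from $\mathcal C_j$. Then $P_1(A)/P_0(A)\ge\hat G_L$.

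Consider the functions
$$w_j\mapsto F_j\cdot\max\{G_{j-1}-(j-1)/R,\,0\},$$
indexed by $(A,w_{>j})$. There are at most $2^{R^{O(1)}}$ of them. They take values in $[0,\exp(h_j)]$ and do not depend on the codes.

Draw the words of $\mathcal C_j$ independently and uniformly. By Hoeffding's inequality, the average of one such function over $\mathcal C_j$ falls more than $1/R$ below its mean with probability at most $\exp(-2\exp(h_j)/R^2)$. Since $h_j\ge R^\delta$, a union bound gives codes for which this never happens. Induction on $j$, using $\hat G_{j-1}\ge0$, then gives $\hat G_j\ge G_j-j/R$. ∎

Next, we show that feasible sets contain few arms of high grade. Let $C=6L+6$.

**Lemma D.3** (Capacity). Let $\mathcal E$ be the event that, for all $0\le g<L$, every feasible set has at most $Ch_g$ arms of grade at least $g$. Then $P_0(\mathcal E)=1-O(1/R)$.

*Proof.* The case $g=0$ is trivial. For $g\ge1$, the number of arms of $S(c_1,\dots,c_L)$ that match at level $g$ depends only on $c_g,\dots,c_L$ and the keys. For fixed words, it is binomial with mean $h_g$. There are at most $\exp(4Lh_g)\le2^{6Lh_g}$ choices of these words. The Chernoff bound and a union bound give failure probability at most $2^{-6h_g}$. ∎

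**Tests.** Fix a deterministic algorithm. A *level-$j$ test* is the $(s_{j-1}+1)$-st pull of an arm of grade at least $j-1$. It answers the question "is $\sigma(z)=y_j$?" for the arm's level-$j$ cell $z$. The answers determine all rewards and all later actions. So $\mathrm{ALG}$ is a function of the transcript $\tau$ of tests and answers, and the keys that produce $\tau$ form a box $A^\tau$.

On $\mathcal E$, the number of level-$j$ tests is at most
$$Ch_{j-1}T/s_{j-1}\le Q_j:=Ch_{j-1}R^{(1-v_{j-1})/\beta}.$$
By (5),
$$\frac{Q_j}{\pi_j}=\frac{Cr}{q_{j-1}}R^{(1-v_{j-1})/\beta}\,\frac{q_0q_1\cdots q_{j-1}}{\rho}=O(rR^{-v_j-\delta})=O(h_jR^{-\delta}). \tag{6}$$

Call a level-$j$ cell *settled* once at most $q_j/2$ of its possible keys are consistent with the answers. Let $D_j$ count the cells settled by the first $\lfloor Q_j\rfloor$ level-$j$ tests. A cell becomes settled through at least $q_j/2$ negative answers, or through a positive answer. Under $P_0$, a test in an unsettled cell is positive with conditional probability at most $2/q_j$. Therefore, under $P_0$,
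$$D_j\ \text{ is stochastically dominated by }\ 2Q_j/q_j+\mathrm{Bin}(\lfloor Q_j\rfloor,\,2/q_j). \tag{7}$$

**Lemma D.4** (Null reward). $\mathbb E_{P_0}[\mathrm{ALG}]=O(rT/R)$.

*Proof.* Suppose that $\mathcal E$ holds. The level-$L$ test of a grade-$L$ arm leaves its slot's level-$L$ cell settled, so at most $D_L$ such arms are tested. Each pays at most $1$ per round. An untested arm of grade $L$ pays at most $2R^{v_{L-1}-1}$, and an arm of grade $g<L$ pays at most $2R^{v_g-1}$. Each round therefore pays at most
$$D_L+\sum_{g<L}2Ch_gR^{v_g-1}=D_L+O(r/R).$$
By (6) and (7), $\mathbb E_{P_0}[D_L]\le4Q_L/q_L=O(r/R)$. Outside $\mathcal E$, use $\mathrm{ALG}\le rT$ and Lemma D.3. ∎

**Lemma D.5** (Indistinguishability). The distributions of $\tau$ under $P_0$ and $P_1$ are within total variation distance $O(1/R)$.

*Proof.* By Lemma D.2,
$$\sum_\tau\max\{P_0(\tau)-P_1(\tau),0\}\le L/R+P_0[w\text{ is not hidden in }A^\tau].$$
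It remains to bound the last probability.

Let $B_j=h_j\pi_{j+1}R^{-\delta/2}\ge R^{\delta/2}$. Call $\tau$ *typical* if, at every level $j$, it has at most $Q_j$ tests and at most $B_j$ settled cells. By (6), $Q_j/q_j=o(B_j)$. So Lemma D.3, (7) and the Chernoff bound show that $\tau$ is typical with probability $1-O(1/R)$.

Condition on a typical $\tau$, write $A=A^\tau$, and fix $j$. The keys are now independent and uniform on the sets $A_z$. We have $\ln(1/\nu_j)=\sum_iX_i$, where the variables $X_i=\ln(q_j/|A_{z_{ij}}|)$ are independent and lie in $[0,\ln q_j]$.

In slot $i$, follow the path $z_{iL},z_{i,L-1},\dots,z_{ij}$. It reaches a given level-$l$ cell, having passed only through unsettled cells before it, with probability at most $2^L/\pi_{l+1}$. We distinguish two kinds of slot.

- If the path contains a settled cell, charge $\ln q_j$ to the first such cell.
- Otherwise $z_{ij}$ is unsettled. If it received $t$ tests, all were negative, and $X_i\le2(1-|A_{z_{ij}}|/q_j)\le2t/q_j$.

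Summing over cells and using (6),
$$\mathbb E\Big[\sum_iX_i\Bigm|\tau\Big]\le\ln q_j\sum_{l\ge j}\frac{2^LB_l}{\pi_{l+1}}+\frac{2^{L+1}Q_j}{\pi_j}=O(h_jR^{-\delta/2}\ln R).$$
For large $R$, this is at most $h_j/6$. By the Chernoff bound, $\sum_iX_i>h_j$ has conditional probability at most $2^{-h_j/\ln q_j}=O(1/R)$. A union bound over $j$ completes the proof. ∎

*Proof of Theorem D.1.* Since $\mathrm{ALG}\le rT$ is a function of $\tau$, Lemmas D.4 and D.5 give $\mathbb E_{P_1}[\mathrm{ALG}]=O(rT/R)$. The bound is uniform over deterministic algorithms, so it holds for randomized algorithms by averaging over their random choices. Every planted instance has $\mathrm{OPT}\ge rT/2$, so the ratio is $\Omega(R)$. ∎

*Proof of Theorem 4.2.* For Part 1, take $v_j=2^{j-L}$ for $j\ge1$, and $\ell=2^{1-L}$. Condition (5) holds with equality for $j=1$. For $j\ge2$, its left side is at most $3v_{j-1}\le v_{j-1}/\beta$. Theorem D.1 gives ratio $\Omega(\rho^{1/(1/\beta+\ell+\delta)})$. Take $L$ large and $\delta$ small.

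For Part 2, take $L=2$ and $v_1=\ell=\beta/(1+\beta)$. Both cases of (5) hold with equality, and
$$\rho=\Theta\Big(R^{\frac{1+\beta+\beta^2}{\beta(1+\beta)}+\delta}\Big),\qquad k=\Theta\Big(R^{\frac{1+\beta+2\beta^2}{\beta(1+\beta)}+2\delta}\Big).$$
Taking $\delta$ small gives both bounds. In each part $\rho\ge R^{1/\beta}$, so the bounds hold for all $T\ge\rho$. ∎
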